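# Sharp Dimension Dependence of ReLU DNN Expression Rates for Holomorphic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deep ReLU networks with at most $N$ nonzero weights as approximants of maps $u:[-1,1]^d\to\mathbb R$ that are holomorphic and bounded by one on a Bernstein polyellipse $\mathcal E_\rho^d$. Both $N$ and the dimension $d$ are allowed to grow. Whenever $d\to\infty$ and $N$ is superpolynomial in $d$, we prove that the best worst-case error, in $L^\infty$ and in $W^{1,\infty}$, equals
$$\exp\Big(-(1+o(1))\,d\,\Gamma_\rho\big(\tfrac{2\log N}{d+1}\big)\Big).$$
The convex function $\Gamma_\rho$ is defined by an extremal problem for determinants. We compute it exactly near zero and asymptotically at infinity. Networks of polynomial size $d^a$ attain the error $Ca\theta^{2a}$, where $C$ and the explicit, optimal constant $\theta<1$ depend only on $\rho$. Thus there is no curse of dimensionality at fixed accuracy. For anisotropic polyellipses, $d\ge4$ and large $N$, the optimal error is $\exp(-bN^{2/(d+1)})$ with $b=(1+O(d^{-1}\log d))\,(d!\prod_j\log\rho_j)^{1/d}$.

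**Keywords** Deep ReLU neural networks · Holomorphic maps · Sharp constants · Curse of dimensionality

## 1 Introduction

Holomorphic maps of many variables arise, for example, as quantities of interest of parametric PDEs. They are a standard test of the expressive power of deep neural networks (DNNs). The basic result for the ReLU activation is due to Opschoor, Schwab and Zech [14, Theorem 3.6]. If $u:[-1,1]^d\to\mathbb R$ extends holomorphically to a Bernstein polyellipse $\mathcal E_{\boldsymbol\rho}$, then there are ReLU networks $\tilde u_N$ of size at most $N$ and depth $O(N^{1/(d+1)}\log N)$ such that
$$\|u-\tilde u_N\|_{W^{1,\infty}}\le C(u,\boldsymbol\rho,d)\exp\big(-\beta'N^{1/(d+1)}\big),\qquad \beta'=\beta'(\boldsymbol\rho,d)>0.\tag{1.1}$$

In high dimension, (1.1) is informative only for extremely large networks. Its prefactor in general grows exponentially with $d$. For equal radii, the value of $\beta'$ obtained in [14] stays bounded as $d\to\infty$, so the exponential factor does not tend to zero even for $N=2^d$.

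Here we determine the best possible error as a function of $N$ and $d$ jointly, including the leading constant in the exponent as $d\to\infty$.

### 1.1 Earlier Results on DNN Expression of Holomorphic Maps

Yarotsky [21] showed that ReLU networks of size $O(\log(1/\varepsilon))$ multiply two numbers to accuracy $\varepsilon$. E and Wang [4] deduced exponential rates for convergent power series, and [14] extended these to all real-analytic maps. Lai, Sun and Wang [10] recently proved bounds in terms of width and depth. In terms of size, they recover (1.1) up to an arbitrarily small loss in the exponent. Other architectures are treated in [7, 12]. These rates concern a fixed dimension. Dimension-independent rates are known when the domains of holomorphy grow sufficiently fast with the index of the variable, see [1, 17].

For finite smoothness, the bit extraction technique of [3] allows very deep networks to double the classical convergence order [22, 23]. Counting sign patterns as in [5] shows that this is optimal. We use both ideas below.

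### 1.2 Contributions

Let $\mathcal H_{\boldsymbol\rho}$ be the set of holomorphic functions on $\mathcal E_{\boldsymbol\rho}$ that are bounded by one and real on $[-1,1]^d$. For $k\in\{0,1\}$ and real $N\ge1$, put
$$E_k(N,\boldsymbol\rho):=\sup_{u\in\mathcal H_{\boldsymbol\rho}}\ \inf_{\operatorname{size}(\Phi)\le N}\|u-\Phi\|_{W^{k,\infty}([-1,1]^d)}.$$
The infimum is over all ReLU networks, with no restriction on depth or weights. For $\boldsymbol\rho=(\rho,\dots,\rho)$ we write $\mathcal H_d$ and $E_k(N,d)$. Let $\theta\in(0,1)$ be the image of the focus $1$ under the normalized conformal map of $\mathcal E_\rho$ onto the unit disc.

1. **Asymptotics in high dimension (Theorem 3.10).** Whenever $d\to\infty$ and $\log N/\log d\to\infty$,
$$\log\frac1{E_k(N,d)}\sim d\,\Gamma_\rho\Big(\frac{2\log N}{d+1}\Big).$$
Near zero, $\Gamma_\rho$ is $\log(1/\theta)$ times the inverse of the binary entropy function. At infinity, $\Gamma_\rho(\lambda)\sim e^{\lambda-1}\log\rho$.

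2. **Polynomial size (Theorem 3.9).** For all $d\ge2$ and $a\ge1$ we have $E_1(d^a,d)\le Ca\theta^{2a}$, with $C=C(\rho)$. For large $d$, this is sharp up to a factor $O(a^{3/2})$.

3. **Anisotropic polyellipses (Theorem 3.8).** For $d\ge4$, the quantity $\beta'N^{1/(d+1)}$ in (1.1) can be replaced by $bN^{2/(d+1)}$. The best $b$ equals $(d!\prod_j\log\rho_j)^{1/d}$ up to a factor $1+O(d^{-1}\log d)$. The estimate is two-sided and uniform in $d$.

The price is greater depth, very large weights, and discontinuous dependence of the weights on $u$. Remark 3.11 gives a smaller gain over (1.1) with no increase in the order of the depth.

### 1.3 Outline

Section 2 shows how to emulate a structured sum of $M$ terms with about $\sqrt M$ weights, and counts the functions that networks of a given size can express. Section 3 introduces $\Gamma_\rho$, constructs polynomial approximations for three ranges of $N$, and proves the lower bounds and the main theorems. Section 4 discusses the methods and open questions. One lemma is proved in Appendix A.

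### 1.4 Notation

We write $I=[-1,1]$, and $\mathbb D$ and $\mathbb T$ for the open unit disc and the unit circle. The Bernstein ellipse is $\mathcal E_\rho=\{(z+z^{-1})/2:1\le|z|<\rho\}$, and $\mathcal E_{\boldsymbol\rho}=\prod_{j=1}^d\mathcal E_{\rho_j}$. The Euclidean norm is $|\cdot|$ and the $\ell^p$-norm is $|\cdot|_p$. We set $W^{0,\infty}=L^\infty(I^d)$ and
$$\|f\|_{W^{1,\infty}}:=\|f\|_{L^\infty(I^d)}+\big\||\nabla f|_1\big\|_{L^\infty(I^d)},$$
so the gradient is measured in the strongest $\ell^p$-norm. For $\nu\in\mathbb N_0^d$, $T_\nu$ is the tensor product Chebyshev polynomial. The relation $a\sim b$ means $a/b\to1$.

All radii lie in a fixed interval $[\rho_-,\rho_+]\subset(1,\infty)$. The constants $C,c>0$ may change from line to line. They depend only on $\rho_\pm$, and **never on $d$**. In Section 2 they are absolute.

## 2 Deep ReLU Networks

### 2.1 Architecture

We use the model of [14]. A network (NN) of depth $L$ is a map $A_{L+1}\circ\sigma\circ A_L\circ\dots\circ\sigma\circ A_1$, where the $A_\ell$ are affine and $\sigma(x)=\max\{x,0\}$ acts componentwise. Its size is the number of nonzero weights and biases. There are no skip connections.

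### 2.2 Calculus

We use the following standard rules without further comment, cf. [14, Sect. 2.2].

- A composition of NNs has size at most $C$ times the sum of their sizes.
- Carrying a real number through $L\ge1$ layers costs at most $CL$ weights.
- We may assume that depth is at most size, since a layer without nonzero weights makes the NN constant. Hence $m$ scalar NNs of size at most $S\ge1$ can be run in parallel with size $CmS$ and depth $CS$.
- Absolute values and clipping to an interval have size $C$. The maximum or minimum of $m$ numbers has size $Cm$ and depth $C\log(2m)$.

### 2.3 ReLU DNN Emulation of Sums of Products

#### 2.3.1 Basic Networks

The first lemma is a form of bit extraction [3]. Its cost does not depend on the magnitude or the precision of the second argument.

**Lemma 2.1.** *Let $B\in\mathbb N$, and let $Y\subset(-2^B,2^B)\times\mathbb R$ be bounded with $\sup_{(s,y)\in Y}(s-\lfloor s\rfloor)<1$. Then an NN of size at most $CB$ equals $(s,y)\mapsto\lfloor s\rfloor y$ on $Y$. The condition on fractional parts holds whenever $s$ takes finitely many values.*

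*Proof.* Start with $(r,z)=(s+2^B,-2^By)$. For $i=B,\dots,0$, put $b=\mathbf 1_{\{r\ge2^i\}}$ and replace $(r,z)$ by $(r-2^ib,\ z+2^iby)$. At the end, $z=\lfloor s\rfloor y$. Negative values of $r-2^i$ are bounded away from zero on $Y$. Hence, for a large constant $R$,
$$b=\sigma(R(r-2^i)+1)-\sigma(R(r-2^i)),\qquad by=\sigma(y-R(1-b))-\sigma(-y-R(1-b)).$$
Each step therefore has size at most $C$. ∎

**Lemma 2.2.** *Let $n\in\mathbb N$, $|\nu|_\infty\le n$ and $0<\delta\le1/2$. Then $x^\nu$ is approximated on $I^d$ with uniform error $\delta$ by an NN of size at most $Cd\log(2n)\log(dn/\delta)$.*

*Proof.* By [21, Proposition 3] and clipping, there is an NN $I^2\to I$ of size $C\log(dn/\delta)$ that approximates the product with error $\delta/(dn)$. Use it to compute the powers $x_j^{\nu_j}$ by repeated squaring and multiplication, and then multiply them in a binary tree. By induction, any product of $k$ factors formed in this way has error at most $(k-1)\delta/(dn)$. ∎

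#### 2.3.2 Sums with Four Factors

**Proposition 2.3.** *Let $B\in\mathbb N$, $S\ge B$, and*
$$p=\sum_{i=0}^{m_1-1}\sum_{j=0}^{m_2-1}\sum_{k=0}^{m_3-1}\sum_{l=0}^{m_4-1}t_{ijkl}\,f^1_if^2_jf^3_kf^4_l,$$
*with real coefficients and real factors $f\in C^2(I^d)$. Assume that:*

- *the numbers $d$, $m_1m_2m_3m_4$ and $|t_{ijkl}|$ are at most $2^B$;*
- *each factor and its partial derivatives of order at most two are bounded by $2^B$;*
- *each factor $f$ is approximated with uniform error $2^{-60B}$ by an NN $\tilde f$ of size at most $S$.*

*Then there is an NN $\Phi$ with $\|p-\Phi\|_{W^{1,\infty}}\le2^{-B}$, of depth at most $C(S+m_3m_4B)$, and with*
$$\operatorname{size}(\Phi)\le Cd^2\Sigma,\qquad \Sigma:=m_1m_2+m_3m_4B+(m_1+m_2+m_3+m_4)S.$$

*Proof.* Put $h=2^{-22B}$. In Step 1 we approximate $p$ on a finite set. In Step 2 we build local affine approximations, and in Step 3 we join them.

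**Step 1.** We claim that for every finite subset of $I^d$ there is an NN $\Psi$ of size $C\Sigma$ and depth $C(S+m_3m_4B)$ with $|\Psi-p|\le h^2$ on that subset. All intermediate quantities then take finitely many values, so Lemma 2.1 applies to them.

Let $P=60B$ and $q=2^{6P}$. Define the integers $F=\lfloor2^P\tilde f(x)\rfloor$ for each factor, $T_{ijkl}=\lfloor2^Pt_{ijkl}\rfloor$, and
$$Z=\sum_{i,j,k,l}T_{ijkl}F^1_iF^2_jF^3_kF^4_l.$$
The numbers $2^{-P}F$ and $2^{-P}T$ are bounded by $2^{B+1}$ and lie within $2^{1-P}$ of $f(x)$ and $t$, respectively. Therefore
$$|2^{-5P}Z-p(x)|\le160\cdot2^{5B-P}\le h^2.$$

To compute $Z$, store the coefficients in the $m_1m_2$ weights $\Theta_{ij}=\sum_{k,l}T_{ijkl}\,q^{k+m_3l}$, and form
$$W=\Big(\sum_iF^1_i\sum_j\Theta_{ij}F^2_j\Big)\Big(\sum_{k'}F^3_{k'}q^{-k'}\Big)\Big(\sum_{l'}F^4_{l'}q^{-m_3l'}\Big).$$
Expanding gives $W=\sum_{|r|<m_3m_4}Z_rq^r$, with integers $Z_r$ that satisfy
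$$\sum_r|Z_r|\le2^{2B}\,2^{5(P+B+1)}\le q/4.$$
The exponent $(k-k')+m_3(l-l')$ vanishes only if $k=k'$ and $l=l'$. Hence $Z_0=Z$. Rounding $W$ to the nearest integer removes exactly the terms with $r<0$, and rounding $W/q$ removes those with $r\le0$. Thus
$$Z=\lfloor W+\tfrac12\rfloor-q\lfloor W/q+\tfrac12\rfloor.$$

We count the weights. The integers $F$ cost $C(m_1+\dots+m_4)S$. The sums over $j$, $k'$ and $l'$ form one affine map of size at most $m_1m_2+m_3+m_4$. By Lemma 2.1, the $m_1$ parallel multiplications by $F^1_i$ cost $CB$ each. The last two brackets in $W$ are fixed powers of $q$ times integers with at most $Cm_3m_4B$ bits. The two remaining multiplications and the two roundings therefore cost $Cm_3m_4B$. This proves the claim with $\Psi=2^{-5P}Z$.

**Step 2.** The partial derivatives of $p$ of order at most two are bounded by $K=2^{6B+4}$. For $\alpha=0,\dots,d$, let
$$G_\alpha=h\Big(\mathbb Z+\frac\alpha{d+1}\Big),\qquad\delta_\alpha(x)=\min_j\operatorname{dist}(x_j,G_\alpha),\qquad\eta=\frac h{2(d+1)}.$$
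A real number has distance less than $\eta$ from at most one $G_\alpha$. So for every $x$ there is an $\alpha$ with $\delta_\alpha(x)\ge\eta$. On $I^d$, the function $\delta_\alpha$ is an NN of size $CdB$ and depth $CB$. Indeed, the folds $y\mapsto|y-2^i|$, $i=r-1,\dots,0$, map $[0,2^r]$ to $[0,1]$ and preserve the distance to $\mathbb Z$.

Define $a=a(x)$ by rounding each $x_j$ down to $G_\alpha$ and clipping the result to $[-1,1-h]$. Then $|x-a|_\infty\le h$. The points $a$ and $a+h\mathbf e_j$ range over a finite subset of $I^d$, for which we choose $\Psi$ as in Step 1. Put
$$g_j=h\Big\lfloor\frac{\Psi(a+h\mathbf e_j)-\Psi(a)}{h^2}\Big\rfloor.$$
By Lemma 2.1, there is an NN $\ell_\alpha$ of size $Cd\Sigma$ that equals $\Psi(a)+\sum_jg_j(x_j-a_j)$ on $U_\alpha=\{x\in I^d:\delta_\alpha(x)>\eta/4\}$.

On $U_\alpha$ the point $a$ is locally constant. For $y\in I^d$ with $|y-a|_\infty\le h$, we have $|g_j-\partial_jp(y)|\le3h+2dKh$. With $\kappa=6d^2K$, it follows that
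$$|\ell_\alpha-p|\le\kappa h^2,\qquad|\nabla(\ell_\alpha-p)|_1\le\kappa h\qquad\text{on }U_\alpha.$$

**Step 3.** Define
$$\Phi=\max_{0\le\alpha\le d}\Big[\ell_\alpha-\frac{6\kappa h^2}\eta\,\sigma(\eta-\delta_\alpha)-R\,\sigma(\eta/2-\delta_\alpha)\Big].$$
Each $\ell_\alpha$ is bounded on $I^d$. We can therefore choose $R$ so large that the $\alpha$th term is less than $p-\kappa h^2$ outside $U_\alpha$. Where $\eta/4<\delta_\alpha\le\eta/2$, that term is at most $p-2\kappa h^2$. Where $\delta_\alpha\ge\eta$, it is at least $p-\kappa h^2$.

The maximum is thus attained only by terms with $\delta_\alpha>\eta/2$, and $|\Phi-p|\le\kappa h^2$. Almost everywhere, $\nabla\Phi$ is the gradient of such a term. Since $|\nabla\delta_\alpha|_1\le1$, we obtain
$$\|\Phi-p\|_{W^{1,\infty}}\le\kappa h^2+\kappa h+12(d+1)\kappa h\le26d\kappa h\le2^{-B}.$$
The bounds on size and depth follow from Step 2. ∎

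### 2.4 Counting ReLU DNNs

**Lemma 2.4.** *Let $Y\subset\mathbb R^d$ be finite and nonempty, $N\ge1$ and $0<\varepsilon<1$. The NNs of size at most $N$ that are bounded by $2$ on $Y$ can be divided into at most*
$$\exp\big(CN(N+\log(d|Y|/\varepsilon))\big)$$
*classes, such that two NNs in the same class differ by at most $\varepsilon$ on $Y$.*

*Proof.* We may take $N$ to be an integer. After deleting hidden nodes without outgoing weights, at most $N$ remain. Order them topologically. There are at most $((N+1)(N+d+1))^N$ ways to choose the positions of $N$ parameters. Fix one.

For each $x\in Y$ and each of the $2^N$ activation patterns, the preactivations and the output are polynomials of degree at most $N+1$ in the parameters. Collect all these preactivations, and all these outputs minus $j\varepsilon$ for integers $|j|\le3/\varepsilon$. This gives at most $s=\lceil|Y|2^N(N+7/\varepsilon)\rceil$ polynomials. Their signs determine the true activation pattern at each $x$, node by node. They then determine the output up to $\varepsilon$.

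By Warren's theorem in the form of [5, Corollary 2.1], $s\ge N$ polynomials of degree at most $D$ in $N$ real variables have at most $(8eDs/N)^N$ sign vectors in $\{-1,0,1\}^s$. The lemma follows. ∎

## 3 Expression Rate Bounds

### 3.1 The Rate Function

Let $\phi:\mathcal E_\rho\to\mathbb D$ be the conformal bijection with $\phi(0)=0$ and $\phi'(0)>0$. It acts on vectors componentwise. By uniqueness, $\phi$ is odd and real on $I$. Hence
$$\phi(I)=J:=[-\theta,\theta],\qquad\theta:=\phi(1)\in(0,1).$$
Schwarz's formula for $\phi$, see [19], gives the following value, which the proofs do not use:
$$\theta=\sum_{j\in2\mathbb Z+1}\rho^{-j^2}\Big/\sum_{j\in2\mathbb Z}\rho^{-j^2}.$$

For $m\in\mathbb N$, define
$$v(m,\boldsymbol\rho):=\sup\big|\det\big(F_i(x_j)\big)_{i,j=1}^m\big|^{1/m}.$$
The supremum is over points $x_1,\dots,x_m\in I^d$ and functions $F_1,\dots,F_m\in\mathcal H_{\boldsymbol\rho}$ with $\sum_i|F_i|^2\le1$ on $\mathcal E_{\boldsymbol\rho}$. In the isotropic case we write $v(m,d)$. The rate function is
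$$\Gamma(\lambda)=\Gamma_\rho(\lambda):=\inf\Big\{\frac1D\log\frac1{v(m,D)}\ :\ D,m\in\mathbb N,\ m\ge e^{\lambda D}\Big\},\qquad\lambda\ge0.\tag{3.1}$$

**Lemma 3.1.** *We have $0<v\le1$, $v(1,d)=1$ and $v(mm',d+d')\ge v(m,d)\,v(m',d')$. For $1\le n\le d$ and finite nonempty $\Lambda\subset\mathbb N_0^d$,*
$$v\Big(\binom dn,d\Big)\ge e^{-1/2}\theta^n,\qquad v(|\Lambda|,\boldsymbol\rho)\ge e^{-1/2}2^{-d/2}\min_{\nu\in\Lambda}\boldsymbol\rho^{-\nu}.\tag{3.2}$$

*Proof.* Hadamard's inequality gives $v\le1$, and the constant function gives $v(1,d)=1$. The product inequality follows by taking tensor products of the functions and Cartesian products of the point sets.

Suppose that $f_1,\dots,f_m\in\mathcal H_{\boldsymbol\rho}$ are orthogonal in $L^2(\mu)$, with norms at least $\gamma$, for a probability measure $\mu$ on $I^d$. For $F_i=f_i/\sqrt m$, expanding the determinant gives
$$\int\det(F_i(x_j))^2\,d\mu^{\otimes m}=m!\prod_i\|F_i\|_{L^2(\mu)}^2\ge(\gamma^2/e)^m.$$
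Hence $v(m,\boldsymbol\rho)\ge e^{-1/2}\gamma$. Apply this to the functions $\prod_{j\in A}\phi(x_j)$, $|A|=n$, with the uniform measure on $\{-1,1\}^d$. Then apply it to $\boldsymbol\rho^{-\nu}T_\nu$, $\nu\in\Lambda$, with the product arcsine measure. This proves (3.2), and with it $v>0$. ∎

Write $\mathsf H(\tau)=-\tau\log\tau-(1-\tau)\log(1-\tau)$.

**Proposition 3.2.** *The function $\Gamma$ is finite, convex, continuous and strictly increasing on $[0,\infty)$. Moreover,*
$$\Gamma(\mathsf H(\tau))=\tau\log\frac1\theta\qquad\text{for }0\le\tau\le\min\Big\{\frac{\theta^2}{1+\theta^2},\frac{3-\sqrt5}2\Big\}.\tag{3.3}$$

*Proof.* **Step 1.** Clearly $\Gamma$ is finite and nondecreasing, with $\Gamma(0)=0$. If $(m,D)$ and $(m',D')$ are admissible in (3.1) for $\lambda$ and $\lambda'$, then $(m^{D'}(m')^{D},2DD')$ is admissible for $(\lambda+\lambda')/2$. By Lemma 3.1, $\Gamma$ is midpoint convex. Being monotone, it is convex. Continuity at zero and strict monotonicity will follow from (3.3).

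For $\tau<\tau'<1/2$ and large $D$, we have $\binom D{\lceil\tau'D\rceil}\ge e^{\mathsf H(\tau)D}$. So (3.2) gives the inequality "$\le$" in (3.3).

**Step 2.** Let $\tau>0$ and $t=\tau/(1-\tau)$. The restriction on $\tau$ says that $t\le\theta^2$ and $t+t^2\le1$. Also, $e^{\mathsf H(\tau)}=(1+t)t^{-\tau}$. Let $m\ge e^{\mathsf H(\tau)D}$. We claim that every holomorphic $G:\mathbb D^D\to\mathbb C^m$ with $|G|\le1$ satisfies
$$|\det(G_i(y_j))|^{1/m}\le t^{\tau D/2}\qquad\text{for }y_1,\dots,y_m\in[-\sqrt t,\sqrt t]^D.\tag{3.4}$$

The function $\psi(z)=\prod_l\sqrt{1-t^2}/(1-tz_l^2)$ has norm one in the Hardy space $H^2(\mathbb D^D)$. Hence $\sum_i\|G_i\psi\|^2\le1$. With the reproducing kernel $k_y$ of that space, we have $G_i(y)=\langle G_i\psi,k_y/\psi(y)\rangle$ for real $y$, and
$$\|k_y/\psi(y)\|^2=\prod_{l=1}^D\frac{(1-ty_l^2)^2}{(1-t^2)(1-y_l^2)}.$$
Each factor is convex in $y_l^2\in[0,t]$. Its values at the endpoints are $1/(1-t^2)$ and $1+t$, and the first is at most the second because $t+t^2\le1$. So the product is at most $(1+t)^D$.

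Now use $|\det\langle a_i,b_j\rangle|\le\prod_i\|a_i\|\|b_i\|$ and the arithmetic–geometric mean inequality. They bound the left side of (3.4) by $((1+t)^D/m)^{1/2}\le t^{\tau D/2}$.

**Step 3.** Let $F$ and $x_j$ be admissible for $v(m,D)$. Put $\tilde F=F\circ\phi^{-1}$ and
$$g(\zeta)=\det\big(\tilde F_i(\zeta\phi(x_j)/\theta)\big),\qquad\zeta\in\mathbb D.$$
This function is holomorphic, and $|g|\le1$. Applying (3.4) to rotations of $\tilde F$ gives $|g(\zeta)|\le|\zeta|^{\tau Dm}$ on $|\zeta|=\sqrt t$. Since $\sqrt t\le\theta<1$, the three circles theorem gives $|g(\theta)|\le\theta^{\tau Dm}$. Thus $v(m,D)\le\theta^{\tau D}$, which is the inequality "$\ge$" in (3.3). ∎

### 3.2 Polynomial Approximation

We use three approximations. They correspond to the cases in which $\log N$ is much larger than $d$, much smaller than $d$, or comparable to $d$.

#### 3.2.1 Chebyshev Expansions

Put
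$$\beta=\Big(d!\prod_{j=1}^d\log\rho_j\Big)^{1/d},\qquad\Lambda(y)=\{\nu\in\mathbb N_0^d:\boldsymbol\rho^{-\nu}\ge e^{-\beta y}\}.$$
Then $cd\le\beta\le Cd$. Comparing the union of the cubes $\nu+[0,1)^d$ with simplices gives
$$y^d\le|\Lambda(y)|\le(y+C)^d\qquad(y>0).\tag{3.5}$$
The next estimate is classical, cf. [14, Theorem 3.5]. We need its dependence on $d$.

**Lemma 3.3.** *For $u\in\mathcal H_{\boldsymbol\rho}$ and $y\ge2$, there is a real polynomial $p=\sum_{\nu\in\Lambda(y)}t_\nu x^\nu$ with $|t_\nu|\le e^{Cdy}$ and $\|u-p\|_{W^{1,\infty}}\le e^{-\beta y+Cd\log y}$.*

*Proof.* Cauchy's formula gives $u=\sum_\nu c_\nu T_\nu$ with $|c_\nu|\le2^d\boldsymbol\rho^{-\nu}$. Let $p$ be the partial sum over $\Lambda(y)$. We have $\|T_\nu\|_{W^{1,\infty}}\le\prod_j(1+\nu_j)^2$, and $\boldsymbol\rho^{-\nu}\le e^{-\beta(y-1)}\boldsymbol\rho^{-\nu/y}$ for $\nu\notin\Lambda(y)$. The error is thus at most
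$$e^{-\beta(y-1)}\prod_{j=1}^d\Big(2\sum_{n\ge0}(1+n)^2\rho_j^{-n/y}\Big)\le e^{-\beta(y-1)}(Cy^3)^d.$$
The set $\Lambda(y)$ is downward closed, and $|\nu|_1\le Cdy$ on it. The monomial coefficients of $T_\nu$ are bounded by $3^{|\nu|_1}$. With (3.5), this bounds the $t_\nu$. ∎

#### 3.2.2 Expansions in the Conformal Variable

For a scalar or vector-valued polynomial $F$, let $\|F\|_\infty$ be the maximum of $|F|$ on the closed unit polydisc, or equivalently on the torus.

**Lemma 3.4.** *For $u\in\mathcal H_d$ and $n\in\mathbb N_0$, there is a real polynomial $P_n$ of total degree at most $n$, with coefficients in $I$, such that $\|P_n\|_\infty\le n+1$ and*
$$\|u-P_n\circ\phi\|_{W^{1,\infty}}\le C(n+1)\theta^n.$$

*Proof.* Expand $u\circ\phi^{-1}=\sum_kU_k$ in homogeneous polynomials, and let $P_n=\sum_{k\le n}U_k$. Cauchy's formula bounds the Taylor coefficients by one. Applied on complex lines through the origin, it also gives $|U_k(w)|\le|w|_\infty^k$.

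For $w\in J^d$, $k\ge1$ and $s\in\{-1,1\}^d$, apply Cauchy's estimate to $\zeta\mapsto U_k(w+\zeta s)$ on $|\zeta|=\theta/k$. Maximizing over $s$ gives $|\nabla U_k(w)|_1\le ek\theta^{k-1}$. Now sum over $k>n$ and use $\max_I|\phi'|\le C$. ∎

#### 3.2.3 Approximations of Low Tensor Rank

When $\log N$ is comparable to $d$, we use polynomial spaces adapted to $u$. Let $Z\subset\mathbb T$ be the set of roots of unity of order $K=8d^3$, and let $X=\theta\operatorname{Re}Z\subset J$. For $D\le d$, let $\mathcal P_D$ be the space of real polynomials of degree at most $d^2$ in each of $D$ variables.

If $F$ is a vector of complex polynomials of these degrees, Bernstein's inequality gives $\|F\|_\infty\le\max_{Z^D}|F|+(\pi Dd^2/K)\|F\|_\infty$. Hence
$$\|F\|_\infty\le2\max_{Z^D}|F|.\tag{3.6}$$

The next lemma turns a bound on determinants into an approximation method. It is proved in Appendix A.

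**Lemma 3.5.** *Let $D\le d$ and $m\in\mathbb N$, and let $\mathcal F\subset\mathcal P_D+i\mathcal P_D$ have at most $e^{d^2}$ elements. There is a linear map $A:\mathcal P_D\to\mathbb R^{X^D}$ of rank at most $2m$ whose complex-linear extension satisfies*
$$\max_{X^D}|f-Af|\le Cd^2\,v(m,D)\,\|f\|_\infty\qquad\text{for all }f\in\mathcal F.$$

From now on, $\mathcal L$ denotes a factor $\exp(C\sqrt d\log d)$, in which $C$ may change from line to line. Split the $d$ variables into $g\le\lceil\sqrt d\rceil$ blocks of sizes $1\le D_i\le\lceil\sqrt d\rceil$.

**Proposition 3.6.** *Let $\lambda>0$, $d\ge d_0(\lambda,\rho)$ and $u\in\mathcal H_d$. There is a polynomial $\tilde P$ with*
$$\|u-\tilde P\circ\phi\|_{W^{1,\infty}}\le\mathcal Le^{-d\Gamma(\lambda)}$$
*that is a sum of at most $\mathcal L$ expressions of the form*
$$\sum_{j_1=1}^{r_1}\cdots\sum_{j_g=1}^{r_g}t_{j_1\dots j_g}\,b^1_{j_1}\cdots b^g_{j_g},\qquad r_i\le\mathcal L,\quad\prod_ir_i\le\mathcal Le^{\lambda d},\quad|t_{j_1\dots j_g}|\le2^{d^2}.\tag{3.7}$$
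*Here the coefficients are real, and $b^i_j$ is a real polynomial in the variables of block $i$. It has degree less than $2d^3$ in each variable and is bounded by $(1+2/d)^{D_i}$ on $J^{D_i}$.*

*Proof.* Let $P=P_{d^2}$ be as in Lemma 3.4. Its error $Cd^2\theta^{d^2}$ is negligible for large $d$. We decompose $P$ on the grid $X^d$, discard the terms of large rank, and return from the grid to polynomials.

**Step 1.** Let $k_*\le C\sqrt d\log d$ be the least integer with $2^{k_*}\ge K^{\lceil\sqrt d\rceil}$. Put $\mu_0=1$ and $\mu_k=2^{k-1}$ for $k\ge1$. For $i=1,\dots,g$ in turn, we construct linear maps $\Delta^i_k:\mathcal P_{D_i}\to\mathbb R^{X^{D_i}}$, $0\le k\le k_*$.

For $\mathbf k=(k_1,\dots,k_i)$, let $P_{\mathbf k}$ be obtained from $P$ by applying $\Delta^1_{k_1},\dots,\Delta^i_{k_i}$ in the first $i$ blocks. Let $\|P_{\mathbf k}\|$ be its maximal modulus when the variables of these blocks range over $X$ and the others over $\mathbb T$. Initially $P_\emptyset=P$ and $\|P_\emptyset\|\le d^2+1$.

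At stage $i$, consider all $P_{\mathbf k}$ with $\mathbf k$ of length $i-1$. Fix the variables of the earlier blocks in $X$ and those of the later blocks in $Z$, in all possible ways. This yields a family $\mathcal F$ of at most $(k_*+1)^gK^d\le e^{d^2}$ polynomials in block $i$.

For $0\le k<k_*$, let $A_k$ be the map from Lemma 3.5 with $m=2^k$. Let $A_{k_*}$ be restriction to $X^{D_i}$, and let $A_{-1}=0$. Set $\Delta^i_k=A_k-A_{k-1}$, which has rank at most $8\mu_k$. Lemma 3.5, the definition (3.1), and (3.6) in the later blocks give
$$\|P_{(\mathbf k,k)}\|\le Cd^2\exp\Big(-D_i\,\Gamma\Big(\frac{\log\mu_k}{D_i}\Big)\Big)\|P_{\mathbf k}\|.$$
For $k=0$ this uses only $v\le1$ and $\Gamma(0)=0$.

**Step 2.** By telescoping, $P=\sum_{\mathbf k}P_{\mathbf k}$ on $X^d$. The sum runs over the $(k_*+1)^g\le\mathcal L$ indices of length $g$. Since $\Gamma$ is convex, Step 1 gives
$$\max_{X^d}|P_{\mathbf k}|\le\mathcal L\exp\Big(-d\,\Gamma\Big(\frac1d\log\prod_i\mu_{k_i}\Big)\Big).$$
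Keep the terms with $\prod_i\mu_{k_i}\le e^{\lambda d}$, and call their sum $P'$. Then $\max_{X^d}|P-P'|\le\mathcal Le^{-d\Gamma(\lambda)}$.

Each $P_{\mathbf k}$ lies in the tensor product of the ranges of the maps $\Delta^i_{k_i}$. For a kept term, the dimensions $r_i\le\min\{8\mu_{k_i},K^{D_i}\}$ of these ranges satisfy the bounds in (3.7). Expand $P_{\mathbf k}$ in Euclidean orthonormal bases of the ranges. The basis vectors have entries in $I$, and the coefficients are bounded by $K^{d/2}\mathcal L\le2^{d^2}$.

**Step 3.** We use a discrete de la Vallée Poussin operator. Let $\mathsf F_n(s)=\sum_{|j|<n}(1-|j|/n)e^{ijs}\ge0$ be the Fejér kernel, and let $V=((d+1)\mathsf F_{(d+1)d^2}-\mathsf F_{d^2})/d$. The Fourier coefficients of $V$ equal one for $|j|\le d^2$. With $s_l=2\pi l/K$, define
$$(Rb)(\theta\cos s)=\frac1K\sum_{l=1}^Kb(\theta\cos s_l)\,V(s-s_l),\qquad b\in\mathbb R^X.$$
The right side is even in $s$, so $Rb$ is a polynomial of degree less than $2d^3$. The equispaced quadrature rule is exact for trigonometric polynomials of degree less than $K$. Hence $R$ reproduces polynomials of degree at most $d^2$, and $\max_J|Rb|\le(1+2/d)\max_X|b|$.

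Put $\tilde P=R^{\otimes d}P'$. It has the required form, and
$$\max_{J^d}|P-\tilde P|\le e^2\max_{X^d}|P-P'|.$$
By Markov's inequality in each variable, the same bound holds for $|\nabla(P-\tilde P)|_1$ with an additional factor $Cd^7$. ∎

### 3.3 Lower Bounds

**Proposition 3.7.** *Let $m\in\mathbb N$, $0<\varepsilon\le1/e$ and $\ell=\log(1/\varepsilon)$.*

*(a) If $E_0(N,\boldsymbol\rho)<\varepsilon$ in dimension $d$, then*
$$m\log\frac{v(m,\boldsymbol\rho)}{C\varepsilon\sqrt{d\ell}}\le CN\big(N+\log(dm/\varepsilon)\big).$$

*(b) If $E_0(N,2d)<\varepsilon$, then*
$$dm\log\frac{v(m,d)}{C\varepsilon\sqrt\ell}\le CN\big(N+d+\log(m/\varepsilon)\big).$$

*Proof.* Since $v\le1$, we may assume that $\varepsilon$ is below a fixed small constant. Otherwise the left sides are nonpositive for large $C$.

Put $L=1$ in case (a) and $L=d$ in case (b). Let $F$ and $x_1,\dots,x_m$ be admissible in the definition of $v$, with $w:=|\det(F_i(x_j))|^{1/m}>0$. Let $\xi$ be an $L\times m$ matrix of independent standard Gaussians, and set $G=L^{-1/2}\xi F$.

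**Step 1.** Let $p=2\lceil d\ell\rceil$. A standard Gaussian vector in $\mathbb R^L$ has $p$th moment $L(L+2)\cdots(L+p-2)\le(L+p)^{p/2}$. Treating real and imaginary parts separately gives
$$(\mathbb E|G(z)|^p)^{1/p}\le2\sqrt{(L+p)/L}\qquad(z\in\mathcal E_{\boldsymbol\rho}).$$

Let $b_j$ be the minor semiaxis of $\mathcal E_{\rho_j}$. By convexity, the polydisc with radii $\varepsilon b_j$ around any $z\in(1-\varepsilon)\mathcal E_{\boldsymbol\rho}$ lies in $\mathcal E_{\boldsymbol\rho}$. By the sub-mean value inequality, $|G(z)|^p$ is at most $(C/\varepsilon)^{2d}$ times the volume average of $|G|^p$ over $\mathcal E_{\boldsymbol\rho}$. Apply Markov's inequality to this average. With probability at least $1/2$,
$$|G|\le R:=C\sqrt{d\ell/L}\qquad\text{on }(1-\varepsilon)\mathcal E_{\boldsymbol\rho}.$$
Call such $\xi$ good.

For good $\xi$ and $x\in I^d$, the map $\zeta\mapsto G(\zeta x)$ is bounded by $R$ on $(1-\varepsilon)\mathcal E_{\rho_-}$. This set contains a fixed neighborhood of $[0,1]$. By Cauchy's estimate,
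$$|G(x)-G((1-\varepsilon)x)|\le C\varepsilon R.\tag{3.8}$$

**Step 2.** For good $\xi$, define a function $u_\xi$ and a finite set $Y$ by
$$\begin{aligned}&\text{(a)}\quad u_\xi(z)=R^{-1}G((1-\varepsilon)z),&&Y=\{x_1,\dots,x_m\},\\&\text{(b)}\quad u_\xi(z,z')=\frac1{R\sqrt d}\sum_{l=1}^dG_l((1-\varepsilon)z)\,\phi(z'_l),&&Y=\{x_1,\dots,x_m\}\times\{-1,1\}^d.\end{aligned}$$
These functions belong to $\mathcal H_{\boldsymbol\rho}$ and $\mathcal H_{2d}$, respectively. Each is therefore within $\varepsilon$ of an NN of size at most $N$. Lemma 2.4 divides the good $\xi$ into $M$ classes such that $|u_\xi-u_{\xi'}|\le3\varepsilon$ on $Y$ within each class. Here $\log(2M)$ is bounded by the right side of the asserted inequality.

Put $\Xi_j=\xi F(x_j)\in\mathbb R^L$. Use (3.8), and in case (b) maximize over $z'\in\{-1,1\}^d$. Within a class, this gives
$$|\Xi_j-\Xi_j'|_1\le CL\varepsilon R\qquad(j=1,\dots,m).$$
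An $\ell^1$-ball of this radius in $\mathbb R^L$ has volume at most $(C\varepsilon R)^L$. The density of $(\Xi_1,\dots,\Xi_m)$ is at most $w^{-Lm}$. Hence
$$\tfrac12\le M\,(C\varepsilon R/w)^{Lm}.$$
Take logarithms and let $w$ tend to $v$. ∎

The additional variables in (b) remove the factor $\sqrt d$. This is needed when the accuracy is fixed and $d\to\infty$.

### 3.4 ReLU DNN Approximation

We begin with networks whose size is large compared with $C^d$.

**Theorem 3.8.** *There is a constant $C=C(\rho_-,\rho_+)$ with the following property. Let $d\ge4$, $\boldsymbol\rho\in[\rho_-,\rho_+]^d$ and $Q:=N^{2/(d+1)}\ge C$. Put $\omega=d^{-1}\log d+Q^{-1/7}$. Then, for $k\in\{0,1\}$,*
$$\exp\big(-e^{C\omega}\beta N^{2/(d+1)}\big)\le E_k(N,\boldsymbol\rho)\le\exp\big(-e^{-C\omega}\beta N^{2/(d+1)}\big).$$

*Proof.* Since $E_0\le E_1$, it suffices to bound $E_1$ from above and $E_0$ from below.

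**Step 1.** Let $y\ge2$, take $p$ from Lemma 3.3, and put $q=\lceil y^{(d-1)/(4d)}\rceil$ and $r=\lceil y^{(d+1)/(4d)}\rceil$. By division with remainder, every $\nu\in\Lambda(y)$ can be written as
$$\nu=q^2r\,\nu^1+q^2\nu^2+q\,\nu^3+\nu^4,$$
where $\nu^1\in\Lambda(y/(q^2r))$, $\nu^2\in\{0,\dots,r-1\}^d$ and $\nu^3,\nu^4\in\{0,\dots,q-1\}^d$. This writes $p$ as in Proposition 2.3, with monomial factors whose exponents are at most $Cdy$. By (3.5), and since $(d-1)/(4d)>1/6$,
$$m_1,m_2\le e^{Cdy^{-1/6}}y^{(d+1)/4},\qquad m_3,m_4\le e^{dy^{-1/6}}y^{(d-1)/4}.$$

The hypotheses of Proposition 2.3 hold with $B=\lceil Cdy\rceil$ and, by Lemma 2.2, with $S=Cd^2y\log(dy)$. We obtain an NN whose $W^{1,\infty}$-distance from $u$ is at most $e^{-\beta y+Cd\log y}$. Its size is at most
$$Cd^2e^{Cdy^{-1/6}}\big(d\,y^{(d+1)/2}+d^2y^{(d+5)/4}\log(dy)\big)\le Cd^5e^{Cdy^{-1/6}}y^{(d+1)/2},$$
where we used $d\ge4$.

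Raised to the power $2/(d+1)$, this bound is at most $y\exp(C_1(d^{-1}\log d+y^{-1/6}))$. Choose $y=Qe^{-C_1\omega}$. Since $\omega\le2$, we have $y\ge2$ and $y^{-1/6}\le Q^{-1/7}$ once $Q$ exceeds a constant. The size is then at most $N$, and
$$\log(1/E_1)\ge\beta y\,(1-Cy^{-1}\log y)\ge e^{-C\omega}\beta Q.$$

**Step 2.** For $y\ge2$, let $m=|\Lambda(y)|\ge y^d$ and $\varepsilon=\exp(-\beta y-y-C_2d\log y)$. If $C_2$ is large enough, then by (3.2) the logarithm on the left of Proposition 3.7(a) is at least $y$. By (3.5), $\log(dm/\varepsilon)\le Cdy$. Thus $E_0<\varepsilon$ implies
$$y^{d+1}\le C_3N(N+dy).\tag{3.9}$$

Fix $C_4>0$ with $d^{C_4}>2C_3d$ for all $d\ge4$, and choose $y=Qd^{C_4/(d+1)}$. Then $y^{d+1}=d^{C_4}N^2$. Since $N\ge Q^{5/2}$, we also have $y\le N$ once $Q$ exceeds a constant. So (3.9) fails, and
$$\log(1/E_0)\le\beta y\,(1+C/d+Cy^{-1}\log y)\le e^{C\omega}\beta Q.\qquad∎$$

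A function holomorphic on $\mathcal E_{\boldsymbol\rho}$ is bounded on every slightly smaller polyellipse. For $d\ge4$, the upper bound therefore gives the error $O(\exp(-bN^{2/(d+1)}))$, for any $b<d^{-C/d}\beta$, under exactly the hypothesis of (1.1).

The next theorem covers small networks.

**Theorem 3.9.** *Fix $\rho>1$. For all $d\ge2$ and $r\in\mathbb N$,*
$$E_1\Big(Cd^3r^2\binom{d+r}r^2,\,d\Big)\le Cr\theta^{4r}.\tag{3.10}$$
*If $r\le d/2$, $N\ge d$ and $d\binom{\lfloor d/2\rfloor}r\ge CN^2$, then*
$$E_0(N,d)\ge cr^{-1/2}\theta^r.\tag{3.11}$$
*In particular, for all $a\ge1$,*
$$ca^{-1/2}\theta^{2a}\le\liminf_{d\to\infty}E_0(d^a,d)\le\sup_{d\ge2}E_1(d^a,d)\le Ca\theta^{2a}.\tag{3.12}$$

*Proof.* **Step 1.** Take $P_{4r}$ from Lemma 3.4. Every monomial of degree at most $4r$ is a product of four monomials of degree at most $r$. Choose one such factorization for each monomial. This writes $P_{4r}\circ\phi$ as in Proposition 2.3, with $m_1=\dots=m_4=\mu:=\binom{d+r}r$ and with factors $\phi(x)^\nu$, $|\nu|_1\le r$.

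The derivatives of these factors of order at most two are bounded by $Cr^2$. We may therefore take $B=\lceil Cr\log(d+1)\rceil$, with $C$ so large that $2^{-B}\le\theta^{4r}$. By (1.1) in dimension one, $\phi$ is approximated on $I$ with error $\delta\le1/2$ by an NN of size $C\log^2(1/\delta)$. Clipping its output and using Lemma 2.2 gives $S=CdB^2$. As $\mu\ge d$, the resulting NN has size at most
$$Cd^2(\mu^2B+\mu dB^2)\le Cd^3r^2\mu^2.$$
This proves (3.10).

**Step 2.** Put $D=\lfloor d/2\rfloor$, $m=\binom Dr$ and $\varepsilon=c_0r^{-1/2}\theta^r$. Setting an input to zero does not increase the size of an NN, so $E_0(N,d)\ge E_0(N,2D)$.

We have $\log(1/\varepsilon)\le r(C+\log(1/c_0))$. For a small constant $c_0$, the logarithm on the left of Proposition 3.7(b) is thus at least one, by (3.2). Also $\log(m/\varepsilon)\le Cd\le CN$. Hence $E_0(N,2D)<\varepsilon$ implies $Dm\le CN^2$. This proves (3.11).

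**Step 3.** For $d\ge2$,
$$\binom{d+r}r=d^r\prod_{i=1}^r\Big(\frac1d+\frac1i\Big)\le d^r2^{-r}\binom{r+2}2.$$
So the size in (3.10) is at most $d^{2r+C_0}$. For the upper bound in (3.12), take $r=\lfloor(a-C_0)/2\rfloor$ if this is positive. Otherwise use the zero network, noting that $\|u\|_{W^{1,\infty}}\le C$ by Lemma 3.4 with $n=0$. For the lower bound, apply (3.11) with $r=\lceil2a\rceil$ and $d$ large. ∎

We can now prove the main result.

**Theorem 3.10.** *Fix $\rho>1$ and $k\in\{0,1\}$. Along every sequence of pairs $(N,d)$ with $d\to\infty$ and $\log N/\log d\to\infty$,*
$$E_k(N,d)=\exp\Big(-(1+o(1))\,d\,\Gamma_\rho\Big(\frac{2\log N}{d+1}\Big)\Big).\tag{3.13}$$
*The function $\Gamma_\rho$ is given by (3.3) near zero, and*
$$\Gamma_\rho(\lambda)=\big(1+O(e^{-\lambda/7})\big)\,e^{\lambda-1}\log\rho\qquad(\lambda\to\infty).\tag{3.14}$$

*Proof.* Put $\lambda_N=2\log N/(d+1)$. By passing to subsequences, we may assume that $\lambda_N\to\lambda_0\in[0,\infty]$. Steps 1 and 2 treat $0<\lambda_0<\infty$. Steps 3 and 4 treat the two endpoints.

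**Step 1 (upper bound).** Fix $0<\lambda<\lambda_0$, and take $\tilde P$ from Proposition 3.6. Consider one nonzero expression (3.7), and put $M=\prod_ir_i$. Divide the blocks into four consecutive groups. Close each of the first three groups as soon as the product of its $r_i$ reaches $M^{1/4}$, and let an empty group contribute the factor $1$. After composition with $\phi$, the expression has the form in Proposition 2.3, with
$$m_1,\dots,m_4\le\mathcal Le^{\lambda d/4}.$$
Its factors are bounded by $e^2$. By Markov's inequality, their derivatives of order at most two are bounded by $Cd^{12}$. Thus $B=d^2$ is admissible for large $d$.

Each $b^i_j$ has at most $(2d^3)^{D_i}\le\mathcal L$ monomials. Expanding it first in Chebyshev polynomials on $J^{D_i}$ shows that their coefficients are bounded by $e^{Cd^4}$. Lemma 2.2 and the NN for $\phi$ used above therefore approximate $b^i_j\circ\phi$ with error $2^{-d^3}$ and size $\mathcal L$. To approximate a factor, divide these NNs by $e^2$, clip to $I$, multiply by Lemma 2.2, and rescale. Hence $S=\mathcal L$ is admissible.

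Proposition 2.3 now emulates each expression with size $\mathcal Le^{\lambda d/2}$ and error $2^{-d^2}$. Summing over the expressions gives
$$E_1(\mathcal Le^{\lambda d/2},d)\le\mathcal Le^{-d\Gamma(\lambda)}.$$
Since $\log\mathcal L=o(d)$, this size is eventually at most $N$. Letting $\lambda\uparrow\lambda_0$ yields $\liminf d^{-1}\log(1/E_1)\ge\Gamma(\lambda_0)$.

**Step 2 (lower bound).** Fix $\lambda>\lambda_0$ and $\eta>0$. By (3.1), there are $D$ and $m_0\ge e^{\lambda D}$ with $v(m_0,D)\ge e^{-D(\Gamma(\lambda)+\eta)}$. For $m=m_0^{\lfloor d/D\rfloor}$, Lemma 3.1 gives $v(m,d)\ge e^{-d(\Gamma(\lambda)+\eta)}$.

Apply Proposition 3.7(a) with $\varepsilon=e^{-d(\Gamma(\lambda)+2\eta)}$. For large $d$, its left side is at least $m\ge e^{\lambda(d-D)}$. Its right side is $O(N^2)=e^{\lambda_0d+o(d)}$. Hence $E_0\ge\varepsilon$ eventually. Letting $\eta\downarrow0$ and $\lambda\downarrow\lambda_0$ yields $\limsup d^{-1}\log(1/E_0)\le\Gamma(\lambda_0)$.

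Since $\Gamma$ is continuous and $\Gamma(\lambda_0)>0$, this proves (3.13) for $0<\lambda_0<\infty$.

**Step 3 ($\lambda_0=\infty$).** By Stirling's formula, $\beta/d\to e^{-1}\log\rho$. For a fixed large $\lambda$, take $N=e^{\lambda(d+1)/2}$ and let $d\to\infty$. Comparing the case just proved with Theorem 3.8 gives (3.14).

If now $\lambda_N\to\infty$, then $\omega\to0$ in Theorem 3.8. Therefore $\log(1/E_k)\sim\beta e^{\lambda_N}\sim d\,\Gamma(\lambda_N)$.

**Step 4 ($\lambda_0=0$).** For large $d$, define $n\in(0,d/2)$ by $\mathsf H(n/d)=\lambda_N$. Then $n/d\to0$ and $2\log N\sim n\log(d/n)$. The assumption $\log N/\log d\to\infty$ forces $n\to\infty$. By (3.3), $d\,\Gamma(\lambda_N)=n\log(1/\theta)$ eventually.

For fixed $\gamma>0$ and integers $r\sim\gamma n$, we have
$$\log\binom{d+r}r\sim\log\binom{\lfloor d/2\rfloor}r\sim2\gamma\log N.$$
Fix $\eta\in(0,1)$. With $r=\lfloor(1-\eta)n/4\rfloor$, the size in (3.10) is $N^{1-\eta+o(1)}$. Hence $E_1\le\theta^{(1-\eta+o(1))n}$. With $r=\lceil(1+\eta)n\rceil$, the hypotheses of (3.11) eventually hold. Hence $E_0\ge\theta^{(1+\eta+o(1))n}$. Letting $\eta\downarrow0$ completes the proof. ∎

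**Remark 3.11 (Depth).** Fix $d\ge3$, and take $q=1$ and $r=\lceil\sqrt y\rceil$ in Step 1 of the proof of Theorem 3.8. Then $m_1,m_2=O(y^{d/2})$ and $m_3=m_4=1$. Proposition 2.3 gives size $O(y^d)$ and depth $O(y\log y)$. Accuracy $\varepsilon$ is thus reached with depth $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$, as in [14]. The size is $O(\log^d(1/\varepsilon))$ instead of $O(\log^{d+1}(1/\varepsilon))$.

**Remark 3.12 (Low dimension).** For $d\le3$, the construction in the proof of Theorem 3.8 has size $O(y^{(d+5)/4}\log y)$. It gives the error $O(\exp(-N^\gamma))$ for every $\gamma<4/(d+5)$. This improves (1.1), but we do not claim that it is optimal.

## 4 Conclusion

### 4.1 Main Results

Theorems 3.9 and 3.10 describe the ReLU expression error for $\mathcal H_d$ in high dimension, from polynomial network size upward. The two ends of this range are governed by different invariants of the ellipse. If $\log N\ll d$, the constant is $\log(1/\theta)$, and multilinear polynomials in the conformal variables are already hardest. If $\log N\gg d$, the constant is $\log\rho$, and the lower bound comes from Chebyshev polynomials. The function $\Gamma_\rho$ describes the transition. To leading order in the exponent, approximation in $W^{1,\infty}$ costs no more than approximation in $L^\infty$.

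### 4.2 Related Results

For fixed $d$, the asymptotics of widths and entropy of classes such as $\mathcal H_{\boldsymbol\rho}$ are the subject of Kolmogorov's problem, see [2, 24]. Those results do not address a joint limit in dimension and accuracy.

Proposition 2.3 combines bit extraction [3, 22, 23], Kronecker substitution, and the splitting of monomials used by Paterson and Stockmeyer [15]. The use of several shifted grids to avoid the discontinuities of rounding is familiar from constructions such as [22, 23]. The random sums in Proposition 3.7 are bounded in the manner of the Kahane–Salem–Zygmund inequality [6].

The proof of Lemma 3.5 maximizes a determinant, as in Lewis [11], to obtain an inequality of the type found in Pisier's factorization theorem [16]. Determinant arguments for comparing widths also appear in [8]. The final step of that proof is Mathé's Gaussian method [13], which Kunsch [9] applied to uniform approximation in high dimension. The truncation in Proposition 3.6 follows Smolyak [18], with operators chosen successively for the given function.

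### 4.3 Open Problems

We have no closed form for $\Gamma_\rho$ beyond the interval in (3.3). For fixed $d$, Theorem 3.8 determines the constant in the exponent only up to a factor $d^{\pm C/d}$. It would also be useful to find the analogue of $\Gamma_\rho$ when the weights must depend continuously on $u$, as they do in [14].

## A Proof of Lemma 3.5

Write $v=v(m,D)$. If $f=f_1+if_2$ with $f_1,f_2\in\mathcal P_D$, then $f_1(z)=\frac12(f(z)+\overline{f(\bar z)})$, and similarly for $f_2$. So $\|f_1\|_\infty,\|f_2\|_\infty\le\|f\|_\infty$. We may therefore assume that $\mathcal F\subset\mathcal P_D$ and $|\mathcal F|\le2e^{d^2}$. Put $p=\lceil\log|Z^D|\rceil\le Cd^2$.

**Step 1.** We construct a linear map $\Pi$ on $\mathcal P_D$ of rank less than $m$, and a Hilbertian seminorm with $\|f\|_*\le\sqrt e\,\|f\|_\infty$, such that
$$\max_{X^D}|f-\Pi f|\le Cv\big(\sqrt p\,\|f\|_\infty+\sqrt m\,\|f\|_*\big)\qquad(f\in\mathcal P_D).\tag{A.1}$$

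For $F\in(\mathcal P_D)^k$, let $\mathcal N(F)=\sum_{z\in Z^D}|F(z)|^{2p}$. Put $V_0=1$ and
$$V_k=\max\big\{|\det(F_i(x_j))_{i,j=1}^k|:\ \mathcal N(F)\le1,\ x_1,\dots,x_k\in X^D\big\}.$$
By (3.6), $\mathcal N(F)\le1$ implies $\|F\|_\infty\le2$. Hence the maximum exists. Composing with $\phi$ shows that $V_m\le(2v)^m$.

Let $k\ge0$ be the least integer with $V_{k+1}\le2vV_k$. Then $k<m$ and $V_k\ge(2v)^k>0$. In particular, $k\le|X^D|\le e^p$.

If $k=0$, a constant polynomial shows that $2v\ge V_1\ge e^{-1/2}$. Then (A.1) holds with $\Pi=0$ and $\|\cdot\|_*=0$.

If $k\ge1$, choose $F$ and $x_1,\dots,x_k$ that attain $V_k$. Let $\Pi$ be interpolation at these points in the span of $F_1,\dots,F_k$. Define
$$\|f\|_*^2=\sum_{z\in Z^D}|F(z)|^{2p-2}|f(z)|^2.$$
Hölder's inequality gives $\sum_z|F(z)|^{2p-2}\le|Z^D|^{1/p}\le e$. Thus $\|f\|_*\le\sqrt e\,\|f\|_\infty$.

Suppose that $\|f\|_*^2\le1/m$ and $\|f\|_\infty^2\le e^{-2}/(p+1)$. For $z\in Z^D$, write $a=|F(z)|^2$ and $b=|f(z)|^2$. If $a\ge pb$, then $(a+b)^p\le a^p+ep\,a^{p-1}b$. Otherwise $(a+b)^p\le((p+1)b)^p\le e^{-2p}$. Summing over $z$ gives
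$$\mathcal N(F_1,\dots,F_k,f)\le1+ep/m+e^{-p}\le1+4p/k.$$

For $x\in X^D$, the determinant of $(F_1,\dots,F_k,f)$ at $(x_1,\dots,x_k,x)$ has modulus $V_k|(f-\Pi f)(x)|$. Normalizing this tuple and using the definition of $V_{k+1}$, we find
$$V_k|(f-\Pi f)(x)|\le(1+4p/k)^{(k+1)/(2p)}V_{k+1}\le2e^4vV_k.$$
By homogeneity in $f$, this proves (A.1).

**Step 2.** Write $\|f\|_*=|Tf|$ with a linear map $T:\mathcal P_D\to\mathbb R^s$. Fix $x\in X^D$. Consider the functional $(f,Tf)\mapsto(f-\Pi f)(x)$ on the graph of $T$. By (A.1) and the Hahn–Banach theorem, it extends to $\mathcal P_D\times\mathbb R^s$ with the bound $Cv(\sqrt p\,\|f\|_\infty+\sqrt m\,|y|)$ at $(f,y)$. Hence there is $g_x\in\mathbb R^s$ with
$$|g_x|\le Cv\sqrt m,\qquad\big|(f-\Pi f)(x)-\langle Tf,g_x\rangle\big|\le Cv\sqrt p\,\|f\|_\infty\quad(f\in\mathcal P_D).\tag{A.2}$$

**Step 3.** Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors in $\mathbb R^s$. Define
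$$(Af)(x)=(\Pi f)(x)+\frac1m\sum_{i=1}^m\langle Tf,\xi_i\rangle\langle\xi_i,g_x\rangle.$$
This map has rank at most $2m$. Bernstein's inequality for independent subexponential variables [20, Sect. 2.8] gives, for $a,b\in\mathbb R^s$ and $t\ge1$,
$$\mathbb P\Big(\Big|\frac1m\sum_i\langle a,\xi_i\rangle\langle\xi_i,b\rangle-\langle a,b\rangle\Big|>\frac{t|a||b|}{\sqrt m}\Big)\le2e^{-c\min\{t^2,\,t\sqrt m\}}\le2e^{-ct}.$$
There are at most $e^{Cd^2}$ pairs $(f,x)\in\mathcal F\times X^D$. Take $t=Cd^2$ with a sufficiently large constant. By a union bound, some choice of the $\xi_i$ avoids all these events for $a=Tf$ and $b=g_x$. For this choice, (A.2) gives
$$\max_{X^D}|f-Af|\le Cv(\sqrt p+d^2)\|f\|_\infty\le Cd^2v\|f\|_\infty\qquad(f\in\mathcal F).\qquad∎$$
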